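\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Short Proofs and a Corrected Variance Comparison for Generalized Compatibility Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized compatibility weighting (GCW) estimates the value of a dynamic treatment regime by giving a small weight to the trajectories that inverse probability weighting (IPW) leaves out. Si, Stephens and Moodie state that GCW is consistent and that, with a bias tolerance of order $n^{-k}$, its normalized form improves on the variance of normalized IPW by a positive amount of order $n^{-k-1}$. We base the analysis on one pointwise comparison of the two weights. It proves the consistency theorem in full, with almost sure convergence, and gives an exact identity for the variance difference, from which the rate follows under a moment condition. The claim that the difference is always positive is false, as a one-stage example with a binary covariate shows. We identify the omitted term, obtain the correct leading constant, and show that the reduction does hold in balanced randomized trials.
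\end{abstract}

\section{Introduction}

A dynamic treatment regime chooses each treatment from the patient's history up to that point. Its value, the mean outcome if everyone were to follow it, is often estimated by inverse probability weighting \citep{murphy2001}. A single departure from the regime gives a patient zero weight, so the estimate may rest on a small part of the sample. \citet{si2025} introduced GCW to make use of the remaining patients. Their two central results are that GCW is consistent (their Theorem~1) and that it reduces variance (their Theorem~2).

Weights of this form also arise from stochastic interventions. For a binary treatment, the rule ``always treat'' and a constant borrowing parameter, the GCW weight is the incremental propensity score weight of \citet{kennedy2019}. That paper observes that history-dependent increments produce general stochastic interventions, and that deterministic ones appear as limits. \citet{kim2021} compare the variances of unnormalized incremental and deterministic IPW estimators, for a constant propensity and a growing number of stages. The regime that departs from a given rule with a small fixed probability is a version of the $\epsilon$-greedy policy of reinforcement learning \citep{sutton2018}. Our starting point, reading GCW as IPW for a randomized regime, is taken from this literature.

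The only earlier proofs of the two theorems that we know are those of \citet{si2025}. They decompose the bias as a sum over all treatment sequences, repeat the decomposition for second moments, and then approximate several products over stages. We compare the weights before taking any expectation. Consistency then follows from the ordinary law of large numbers, and the variance comparison from expanding one square. The argument uses none of their lemmas.

The shorter calculation also shows that their Theorem~2 \emph{cannot be proved as stated}. We prove its rate, and we prove positivity of the expression that their proof finally evaluates. However, that expression differs from the variance difference by a term of the same order, and this term can reverse the sign. We give the criterion that replaces the unconditional claim.

Section~\ref{sec:background} fixes notation and recalls the estimators. Section~\ref{sec:method} states the results, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:discussion} discusses scope. The assumptions and proofs are in supplementary materials A and~B.

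\section{Background}\label{sec:background}

\subsection{Dynamic Treatment Regimes: Notation and Setting}

At stage $t=1,\dots,T$ we record covariates $X_t$ and a discrete treatment $A_t$. The outcome $Y$ is recorded at the end. Let $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$ be the history at stage $t$. Fix a regime $d=(d_1,\dots,d_T)$, with potential outcome $Y^d$ and value $\phi=\E[Y^d]$, and put
\[
I_t=\mathbb{I}\{A_t=d_t(H_t)\},\qquad p_t=P(I_t=1\mid H_t),\qquad N=\sum_{t=1}^T(1-I_t).
\]
Thus $N$ counts departures from the regime. We write $\Pn$ for the average over the $n$ individuals.

We work under the causal and sampling assumptions (A1)--(A6) of \citet{si2025}, listed in supplementary materials~A. In particular, $0<p_t<1$ and $|Y|\le C$. As in their proofs, correct specification of the propensity model means that the weights are computed from the true $p_t$.

\subsection{IPW and GCW: Formulation}

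Given borrowing parameters $\gamma_t=\gamma_{t,n}(H_t)\ge0$, let $D_t=p_t+\gamma_t(1-p_t)$. The IPW and GCW weights are
\[
W=\prod_{t=1}^T\frac{I_t}{p_t},\qquad G=\prod_{t=1}^T\frac{I_t+\gamma_t(1-I_t)}{D_t},
\]
and the estimators are
\[
\widehat V_{\rm nIPW}=\frac{\Pn[WY]}{\Pn[W]},\qquad
\widehat V_{\rm GCW}=\Pn[GY],\qquad
\widehat V_{\rm nGCW}=\frac{\Pn[GY]}{\Pn[G]}.
\]
The amount of borrowing is limited by
\begin{equation}\label{eq:constraint}
e_t:=1-\frac{p_t}{D_t}\le\frac{\epsilon}{T},\qquad \epsilon=\epsilon_n=cn^{-k},\quad c,k>0,
\end{equation}
where $n$ is large enough that $\epsilon<1$. We speak of \emph{equality tuning} when $e_t=\epsilon/T$ for every $t$. This is the choice made in Algorithm~1 of \citet{si2025} and in their proof of Theorem~2.

Let $Z=Y-\phi$, and let $b=\E[GY]-\phi$ be the bias of GCW. Both weights have mean one (Lemma~\ref{lem}). The usual large-sample variances of the two ratios \citep[Chapter~9]{owen2013} are therefore $\E[U^2]/n$ and $\E[\widetilde U^2]/n$, where
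\[
U=WZ,\qquad \widetilde U=G(Z-b).
\]
These are the variances that \citet{si2025} set out to compare. With
\[
\sigma^2=\E[U^2],\qquad \widetilde\sigma^2=\E[\widetilde U^2],\qquad \Delta_n=\frac{\sigma^2-\widetilde\sigma^2}{n},
\]
their Theorem~2 asserts that $\Delta_n=O(n^{-k-1})$ and that $\Delta_n>0$ once $\epsilon$ is small.

\section{Methodology}\label{sec:method}

Section~\ref{sec:weights} compares the two weights. Sections~\ref{sec:cons} and~\ref{sec:var} apply the comparison to consistency and to variance.

\subsection{Comparison of the Weights}\label{sec:weights}

Define
\[
L=\prod_{t=1}^T\Big(\frac{I_t}{p_t}+\frac{1-I_t}{1-p_t}\Big),\qquad \theta=\prod_{t=1}^T(1-e_t).
\]
The variable $L$ is the inverse probability weight of the observed pattern of agreements and departures. It does not depend on $n$.

\begin{lemma}[Weight Comparison]\label{lem}
Under (A1)--(A6) and \eqref{eq:constraint}:
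\begin{enumerate}
\item[(a)] $\E[W]=\E[G]=1$, \ $\E[L]=2^T$, \ and $\E[WY]=\phi$;
\item[(b)] $0\le W,G\le L$, \ $1-\epsilon\le\theta\le1$, \ and
\[
|G-W|\le\epsilon L,\qquad WG=\theta W^2 .
\]
\end{enumerate}
\end{lemma}

\subsection{Asymptotic Properties}\label{sec:cons}

\begin{theorem}[Consistency]\label{thm:cons}
Under (A1)--(A6), for any $\gamma_t$ satisfying \eqref{eq:constraint}, both $\widehat V_{\rm GCW}$ and $\widehat V_{\rm nGCW}$ converge to $\E[Y^d]$ almost surely, and hence in probability.
\end{theorem}

This contains Theorem~1 of \citet{si2025}. The propensities need not be bounded away from $0$ or $1$, and no second moment of the weights is needed.

\subsection{Variance Reduction Properties}\label{sec:var}

Positivity alone does not make $\sigma^2$ and $\widetilde\sigma^2$ finite, so we assume
\begin{equation}\tag{M}\label{eq:M}
\E[L^2]<\infty .
\end{equation}
This holds whenever the $p_t$ are bounded away from $0$ and $1$. Under equality tuning it says exactly that the GCW weight has finite variance. Supplementary materials~B.3 show that some such condition is necessary, and that under equality tuning it is enough for $\widetilde\sigma^2$ to be finite.

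Two further constants enter the comparison:
\[
\beta=\frac1T\,\E[LZ\,\mathbb{I}(N=1)],\qquad \kappa=\E[W^2Z].
\]
The first is the derivative of the bias at $\epsilon=0$ under equality tuning. The second is the covariance of $U$ and $W$.

\begin{theorem}[Variance Comparison]\label{thm:var}
Assume (A1)--(A6) and \eqref{eq:M}.
\begin{enumerate}
\item[(i)] For any $\gamma_t$ satisfying \eqref{eq:constraint},
\begin{equation}\label{eq:identity}
n\Delta_n=2\E[(1-\theta)W^2Z^2]+2b\,\E[\theta W^2Z]-\E[(U-\widetilde U)^2],
\end{equation}
and $\Delta_n=O(\epsilon/n)=O(n^{-k-1})$.
\item[(ii)] Under equality tuning,
\[
n\Delta_n=2\epsilon(\sigma^2+\beta\kappa)+O(\epsilon^2).
\]
For all small $\epsilon$, nGCW therefore has the smaller variance if $\sigma^2+\beta\kappa>0$, and the larger variance if $\sigma^2+\beta\kappa<0$.
\item[(iii)] Under equality tuning, centering both second moments at the true value gives
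\[
\E[W^2Z^2]-\E[G^2Z^2]=2\epsilon\sigma^2+O(\epsilon^2),
\]
which is positive for all small $\epsilon$ if $\sigma>0$.
\end{enumerate}
The constants in the $O(\epsilon/n)$ and $O(\epsilon^2)$ terms depend only on $T$, $C$ and $\E[L^2]$.
\end{theorem}

Part (iii) is the conclusion reached by the calculation in \citet{si2025}. They pass from $\E[G^2(Z-b)^2]$ to $\E[G^2Z^2]$ on the ground that $b\to0$. But $b$ is in general of order $\epsilon$, as is the difference being computed, and the substitution loses the term $2\epsilon\beta\kappa$. Their conclusion survives when this term is small enough.

\begin{corollary}[Conditions for a Reduction]\label{cor}
In the setting of Theorem~\ref{thm:var}(ii), suppose that $\sigma>0$ and that either
\begin{enumerate}
\item[(a)] $\prod_t p_t$ is constant on $\{N=0\}$, as in a trial with equal allocation at each stage, or
\item[(b)] $\beta^2\Var(W)<\sigma^2$.
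\end{enumerate}
Then $\Delta_n$ is positive for all large $n$ and has exact order $n^{-k-1}$.
\end{corollary}

The word ``variance'' could also be read as the exact variance at sample size $n$. The next result, which is not needed for Theorems~\ref{thm:cons} and~\ref{thm:var}, shows that this reading gives the same leading term. A ratio with zero denominator may be assigned any value in $[-C,C]$.

\begin{proposition}[Exact Variances]\label{prop}
Under (A1)--(A6) and \eqref{eq:constraint}, if $L$ is bounded, then
\[
\Var(\widehat V_{\rm nIPW})-\Var(\widehat V_{\rm nGCW})=\Delta_n+O(n^{-k-3/2}).
\]
\end{proposition}

\section{Analysis of a One-Stage Example}\label{sec:example}

Let $T=1$, and let $X=\pm1$ with equal probability. The treatment $A$ is binary, and the potential outcomes and propensity are
\[
Y^1=X,\qquad Y^0=2X-6,\qquad
p=P(A=1\mid X)=\begin{cases}1/4,&X=1,\\ 1/2,&X=-1.\end{cases}
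\]
Take the threshold regime ``treat if $X\le1$'', which treats everyone and is optimal. Assumptions (A1)--(A6) hold, $L\le4$, and
\[
\phi=0,\qquad \sigma^2=\E[1/p]=3,\qquad \kappa=\E[X/p]=1,\qquad \beta=\E[Y^0]=-6 .
\]
Hence $\sigma^2+\beta\kappa=-3$, and borrowing increases the variance.

This can be checked without Theorem~\ref{thm:var}. Under equality tuning, $G=(1-\epsilon)/p$ for the treated and $G=\epsilon/(1-p)$ for the untreated, so $b=-6\epsilon$. Keeping only the contribution of the treated,
\[
\widetilde\sigma^2\ge(1-\epsilon)^2\,\E\Big[\frac{(X+6\epsilon)^2}{p}\Big]
=(1-\epsilon)^2(3+12\epsilon+108\epsilon^2)
\ge3(1-\epsilon)^2(1+2\epsilon)^2>3=\sigma^2
\]
for $0<\epsilon<1/2$. This is the whole range in which $\gamma_1\in(0,1)$. By Proposition~\ref{prop}, the exact variances are ordered in the same way for all large $n$, whatever $c$ and $k$ are.

\paragraph{Other tunings.}
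No other choice of $\gamma_1>0$ restores the claim. Let $e_\pm\in(0,\epsilon]$ be the values of $e_1$ at $X=\pm1$, with $\epsilon\le1/10$. Then $b=-(5e_++7e_-)/2$, and
\[
\E[(1-\theta)W^2Z^2]=2e_++e_-,\qquad \E[\theta W^2Z]=1-2e_++e_-\ge\tfrac45 .
\]
Identity \eqref{eq:identity} gives $n\Delta_n\le4e_++2e_--\frac45(5e_++7e_-)=-\frac{18}5e_-<0$.

\paragraph{Continuous outcomes.}
Adding independent uniform noise on $(-1,1)$ to the outcome changes $\sigma^2$ to $4$ and leaves $\beta$ and $\kappa$ unchanged. We still have $\sigma^2+\beta\kappa<0$.

\paragraph{Fitted propensities.}
In the example without noise, suppose that $p$ is estimated by the saturated model and that equality tuning uses the fitted values. Once all four cells of $(X,A)$ are occupied,
\[
\widehat V_{\rm nIPW}=\Pn[X],\qquad \widehat V_{\rm nGCW}=(1+\epsilon)\Pn[X]-6\epsilon .
\]
The large-sample variance again increases, now by the factor $(1+\epsilon)^2$.

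\section{Discussion}\label{sec:discussion}

Borrowing has two first-order effects on the variance of the normalized estimator. It shrinks the weights of compatible trajectories, which lowers the variance by $2\epsilon\sigma^2/n$. It also moves the point at which the residuals are centered, which lowers the variance by $2\epsilon\beta\kappa/n$, a quantity of either sign. The second effect vanishes under equal allocation, the design of the trial analyzed by \citet{si2025}. In observational data it has to be checked. Our results do not conflict with the reductions seen in their simulations, but they show that such reductions are not guaranteed.

Like the original proofs, ours use the true propensities. Lemma~\ref{lem}(b) is purely algebraic, however. Convergence in probability in Theorem~\ref{thm:cons} therefore carries over to fitted propensities whenever the fitted $\Pn[WY]$ and $\Pn[W]$ are consistent and the fitted $\Pn[L]$ is bounded in probability. We have not treated the augmented or windowed estimators. The published argument for the variance of augmented GCW invokes the positivity claim of Theorem~2, and so it needs to be re-examined.

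\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Materials}\end{center}

\section{Causal and Sampling Assumptions}

\begin{itemize}
\item[(A1)] Consistency: $Y=Y^d$ on $\{N=0\}$.
\item[(A2)] No interference between individuals.
\item[(A3)] Sequential ignorability: $Y^d\perp A_t\mid H_t$ for each $t$.
\item[(A4)] Positivity: $0<p_t<1$ almost surely for each $t$.
\item[(A5)] The individuals are independent and identically distributed.
\item[(A6)] $|Y|\le C<\infty$ almost surely.
\end{itemize}
We state (A1) and (A3) for $Y^d$, the form appropriate to a dynamic regime. Assumptions (A1)--(A3) enter only through the IPW identity $\E[WY]=\phi$, which \citet{si2025} take as known. Its standard proof \citep{murphy2001} is included below.

\section{Proofs}

\subsection{Proof of Lemma 1}
\begin{proof}
(a) Given $H_t$, the $t$th factors of $W$, $G$ and $L$ have means $1$, $1$ and $2$, and all earlier factors are functions of $H_t$. Integrating out the factors from last to first gives the three means. By (A3), the same step applies to $W$ given $(H_t,Y^d)$, so $\E[WY]=\E[WY^d]=\phi$.

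(b) Since $e_t=\gamma_t(1-p_t)/D_t$, the $t$th factor of $G$ is $(1-e_t)/p_t$ if $I_t=1$ and $e_t/(1-p_t)$ if $I_t=0$. Thus
\begin{equation}\label{eq:G}
G=L\prod_{t:\,I_t=1}(1-e_t)\prod_{t:\,I_t=0}e_t .
\end{equation}
Also $1\ge\theta\ge1-\sum_te_t\ge1-\epsilon$. If $N=0$, then $W=L$ and $G=\theta L$. If $N\ge1$, then $W=0$ and $0\le G\le\epsilon L$. All the assertions hold in both cases.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
By Lemma~\ref{lem} and the strong law of large numbers,
\[
\big|\Pn[GY]-\Pn[WY]\big|\le C\epsilon_n\Pn[L]\to0
\qquad\text{and}\qquad \Pn[WY]\to\phi
\]
almost surely. Hence $\Pn[GY]\to\phi$. Replacing $Y$ by $1$ gives $\Pn[G]\to1$, so the ratio also tends to $\phi$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
(i) By Lemma~\ref{lem}, $|Z|\le2C$ and $b=\E[(G-W)Y]$, so $|b|\le2^TC\epsilon$. Therefore
\begin{equation}\label{eq:close}
|U-\widetilde U|=|(W-G)Z+bG|\le(2+2^T)C\epsilon L .
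\end{equation}
Using $WG=\theta W^2$,
\[
U^2-\widetilde U^2=2U(U-\widetilde U)-(U-\widetilde U)^2
=2(1-\theta)W^2Z^2+2b\,\theta W^2Z-(U-\widetilde U)^2 .
\]
Taking expectations gives \eqref{eq:identity}. By \eqref{eq:M}, its first two terms are $O(\epsilon)$, and by \eqref{eq:close} its last term is $O(\epsilon^2)$.

(ii) Now $\theta=(1-\epsilon/T)^T=1-\epsilon+O(\epsilon^2)$ is a constant, and \eqref{eq:G} reads
\[
G=L\,(\epsilon/T)^N(1-\epsilon/T)^{T-N}.
\]
In $b=\E[GZ]$, the event $N=0$ contributes $\theta\,\E[WZ]=0$, the event $N=1$ contributes $\epsilon\beta+O(\epsilon^2)$, and the event $N\ge2$ contributes $O(\epsilon^2)$. Substituting $\theta$ and $b$ into \eqref{eq:identity} gives the expansion.

(iii) Repeat the computation with $GZ$ in place of $\widetilde U$. This replaces $b$ by $0$ in \eqref{eq:close} and \eqref{eq:identity}.
\end{proof}

\paragraph{The moment condition.}
Without any moment condition the rate is false. Take $T=1$, $p_1=X$ uniform on $(0,1/2)$, $Y^1=0$, $Y^0=1$, and the rule ``always treat''. Under equality tuning, $b=\epsilon$ and $\sigma^2=0$, whereas $\widetilde\sigma^2\ge\epsilon^2(1-\epsilon)^2\E[1/X]=\infty$.

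Under equality tuning, $G/L$ takes finitely many positive values, so \eqref{eq:M} is equivalent to $\E[G^2]<\infty$. Suppose only that $\widetilde\sigma^2<\infty$ for all large $n$, that is, $\E[L^2(Z-b)^2]<\infty$. The bias $b$ is a polynomial in $\epsilon$ that vanishes at $0$.
\begin{itemize}
\item If this polynomial is nonzero, it takes two distinct values at large $n$. Subtracting the two square-integrable variables $L(Z-b)$ gives \eqref{eq:M}.
\item If it is identically zero, then $\E[L^2Z^2]<\infty$ and $|U-\widetilde U|\le\epsilon L|Z|$. The proof above gives $n\Delta_n=2\epsilon\sigma^2+O(\epsilon^2)$.
\end{itemize}
For this tuning, the rate $O(n^{-k-1})$ thus holds whenever the variances being compared are finite.

\subsection{Proof of Corollary 1}
\begin{proof}
In case (a), $W^2$ is a constant multiple of $W$, so $\kappa$ is a multiple of $\E[WZ]=0$. In case (b), the Cauchy--Schwarz inequality gives $\kappa^2=\operatorname{Cov}(U,W)^2\le\sigma^2\Var(W)$, so $|\beta\kappa|<\sigma^2$. In both cases $\sigma^2+\beta\kappa>0$.
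\end{proof}

\subsection{Proof of Proposition 1}
\begin{proof}
Let $L\le M$, and take $n$ large enough that $\epsilon\le1/2$. Put
\[
u=\Pn[U],\qquad \tilde u=\Pn[\widetilde U],\qquad v=\Pn[W]-1,\qquad \tilde v=\Pn[G]-1 .
\]
An average of $n$ independent centered variables bounded by $m$ has fourth moment at most $3m^4/n^2$. These four averages therefore have $L^4$ norm $O(n^{-1/2})$. By \eqref{eq:close} and Lemma~\ref{lem}, the differences $u-\tilde u$ and $v-\tilde v$ have $L^4$ norm $O(\epsilon n^{-1/2})$.

Define the uniformly bounded remainders
\[
r=\widehat V_{\rm nIPW}-\phi-u,\qquad \tilde r=\widehat V_{\rm nGCW}-\phi-b-\tilde u .
\]
On the event $B=\{v\ge-1/2\}$, the inequality $G\ge\theta W\ge W/2$ gives $\tilde v\ge-3/4$. On this event $r=-uv/(1+v)$ and $\tilde r=-\tilde u\tilde v/(1+\tilde v)$, so
\[
|r+\tilde r|\le4|uv|+4|\tilde u\tilde v|,\qquad
|r-\tilde r|\le4|v|\,|u-\tilde u|+16|\tilde u|\,|v-\tilde v| .
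\]
For independent variables in $[0,M]$, the sample mean falls below its expectation by $s$ or more with probability at most $e^{-2ns^2/M^2}$ \citep{hoeffding1963}. Hence $P(B^c)\le e^{-n/(2M^2)}$, which is smaller than any power of $n$ for large $n$. Since $\epsilon=cn^{-k}$, the Cauchy--Schwarz inequality gives
\[
\|r+\tilde r\|_2=O(1/n),\qquad \|r-\tilde r\|_2=O(\epsilon/n).
\]
Finally,
\begin{align*}
\Var(\widehat V_{\rm nIPW})-\Var(\widehat V_{\rm nGCW})
&=\operatorname{Cov}\big(u-\tilde u+r-\tilde r,\ u+\tilde u+r+\tilde r\big)\\
&=\Var(u)-\Var(\tilde u)+O(\epsilon n^{-3/2}),
\end{align*}
and $\Var(u)-\Var(\tilde u)=\Delta_n$.
\end{proof}

\end{document}
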